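# Attainable Rates for the Average of Two Kernel Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu (2011) averages a local constant and a local linear estimator, each with its own bandwidth, and gains a constant factor at the rate $n^{-4/5}$. We study which rates this estimator can reach. The model is smooth, the errors are sub-Gaussian, and the loss is integrated over an interior interval. The weight is global and bounded, and the bandwidths vanish at comparable speeds. The smallest error is then of exact order $n^{-4J/(4J+1)}$ for an integer $J$, or else it is $n^{-1+o(1)}$, and joint cross-validation attains it. For each kernel, the finite values of $J$ are bounded over all models, so there is a gap next to the parametric rate. No bound serves all kernels: every $J\ge3$ is attained by a convex average with some kernel close to the Gaussian. For the Gaussian kernel and a normal regressor, the exponents of non-affine regression functions are exactly $4/5$, $8/9$, $12/13$ and $24/25$. A steep probit gives $12/13$, and only affine transforms of $\int_0^x e^{v^2}dv$ give $24/25$.

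Keywords: Averaging estimator, Bias cancellation, Cross-validation, Lower bound, Rate of convergence.
JEL Classification: C13, C14.

## 1 Introduction

The local constant and local linear estimators with a nonnegative kernel ordinarily have squared error of order $n^{-4/5}$, however smooth the regression function is. Their leading biases differ (Fan, 1992), which suggests combining them. Seifert and Gasser (1996, 2000) do so with a common bandwidth in order to stabilize the local linear fit. Liu (2011) gives each estimator its own bandwidth, minimizes the leading term of the risk, and proposes to choose the weight and both bandwidths by joint cross-validation. The theory of that last proposal is left open.

Earlier work on faster rates uses biases that are proportional in every model. The generalized jackknife combines one estimator at two bandwidths, removes one bias term, and reaches $n^{-8/9}$; see Schucany and Sommers (1977), Härdle (1986), and Lin, Li, Wang, and Zhu (2013). Choi and Hall (1998) reach the same rate with three shifted local linear fits. Chernova, Lavancier, and Rochet (2019) study optimal averages of density estimators with bandwidths of order $n^{-1/5}$. This literature suggests that two estimators can remove one bias term at most. We know of no earlier example in which averaging the local constant and local linear estimators improves on $n^{-8/9}$.

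In this paper, we show that Liu's estimator can remove any number of terms, and we give the lower bounds that limit this effect. The biases of the two estimators trace two curves in function space as the bandwidths vary. The best rate is fixed by an integer $J$ that measures the contact between the directions of these curves. The bandwidth ratio is essential, because it allows one curve to be reparametrized against the other.

Under the assumptions of Section 3, there are three main results. First, each kernel permits only finitely many exponents over all regression functions and designs. Second, every exponent $4J/(4J+1)$ occurs for some kernel. Third, we classify all smooth regression functions for the Gaussian kernel and normal design, a pair used in Liu's simulations. For the probit $m(x)=\Phi(2x)$, either estimator alone has rate $n^{-4/5}$, a common bandwidth cannot beat $n^{-8/9}$, and joint cross-validation attains $n^{-12/13}$. The fast rates occur only in special models, which we characterize. The lower bounds concern the realized error, so they cover every data-dependent choice of parameters in the permitted range.

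Section 2 sets out the estimator. Section 3 gives the general bounds, and Section 4 treats cross-validation. Section 5 contains the examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Model and Estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid with $y_i=m(x_i)+e_i$, where the scalar $x_i$ has density $f$. Let $\hat m_{lc}$ and $\hat m_{ll}$ be the local constant and local linear estimators with kernel $k$ and bandwidths $h_{lc}$ and $h_{ll}$. The averaging estimator is

$$\hat m_\theta(x)=\lambda\hat m_{ll}(x)+(1-\lambda)\hat m_{lc}(x),\qquad \theta=(\lambda,h_{ll},h_{lc}). \tag{2.1}$$

Write $h=h_{ll}$, $t=h^2$ and $\tau=h_{lc}^2/h_{ll}^2$. As in Liu (2011), the weight stays bounded and the bandwidths are comparable. For a constant $L\ge1$, put

$$\Theta_n=\{\theta:\ |\lambda|\le L,\ \ L^{-1}\le\tau\le L,\ \ n^{-1/3}\le h\le(\log n)^{-2}\}.$$

Fix a compact interval $\mathcal W$ of positive length. The loss and its smallest value are

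$$\mathrm{ISE}(\theta)=\int_{\mathcal W}\big(\hat m_\theta(x)-m(x)\big)^2dx,\qquad R_n=\inf_{\theta\in\Theta_n}\mathrm{ISE}(\theta). \tag{2.2}$$

A weight function bounded away from zero and infinity on $\mathcal W$ would change only the constants.

## 3 Asymptotic Properties

We write $\kappa_j=\int u^jk(u)du$ and $s=f'/f$. The letters $c$ and $C$ denote constants that may depend on the model, the kernel and $L$. Identities involving $m$ and $f$ are required only on $\mathcal W$.

**Assumption 1.** The functions $m$ and $f$ are bounded. On a neighborhood of $\mathcal W$ they are infinitely differentiable and $f>0$.

**Assumption 2.** The kernel is a symmetric Lipschitz density, scaled so that $\kappa_2=1$, with $k(u)+|k'(u)|\le Ce^{-cu^2}$ almost everywhere.

**Assumption 3.** For some $c>0$, $\mathrm E(e_i|x_i)=0$, $\mathrm E(e_i^2|x_i)\ge c$ and $\mathrm E(e^{ce_i^2}|x_i)\le2$.

Assumption 2 covers the Gaussian and Epanechnikov kernels. For a bandwidth $h$, define

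$$S_r=\int u^rk(u)f(x+hu)du,\qquad T_r=\int u^rk(u)\{m(x+hu)-m(x)\}f(x+hu)du.$$

The population biases have asymptotic expansions in $t=h^2$ (Lemma 1):

$$B_{lc}(t)=\frac{T_0}{S_0}\sim\sum_{j\ge1}\alpha_jt^j,\qquad B_{ll}(t)=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}\sim\sum_{j\ge1}\beta_jt^j. \tag{3.1}$$

The coefficients are functions on $\mathcal W$, beginning with $\alpha_1=m''/2+m's$ and $\beta_1=m''/2$. We use the same symbols for the biases and their formal series.

The *order* $J\in\{1,2,\dots,\infty\}$ of $(m,f,k)$ is the supremum of the integers $j$ for which there are real formal power series $\lambda(t)=\lambda_0+\cdots$ and $\tau(t)=\tau_0+\cdots$, with $\tau_0>0$, such that

$$\lambda(t)B_{ll}(t)+\big(1-\lambda(t)\big)B_{lc}\big(t\tau(t)\big)=O(t^j)\quad\text{on }\mathcal W. \tag{3.2}$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If $J<\infty$, then for every $L$ there is $c>0$ such that $\Pr(R_n\ge cn^{-4J/(4J+1)})\to1$. For every sufficiently large $L$ there is $C$ such that $\Pr(R_n\le Cn^{-4J/(4J+1)})\to1$.*

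*(ii) If $J=\infty$, then $R_n=n^{-1+o_p(1)}$ for every sufficiently large $L$.*

It remains to find which orders occur.

**Theorem 2.** *Let Assumptions 1–2 hold.*

*(i) $J\ge2$ if and only if $m'f'\equiv0$ or $m'=Cf^a$ for some real $C$ and $a$.*

*(ii) If $m'f'\equiv0$, then $J=\infty$ when $m''''$ is a constant multiple of $m''$, and $J=2$ otherwise.*

*(iii) There is an integer $J^*(k)$, depending only on the kernel, such that every $(m,f,\mathcal W)$ has either $J\le J^*(k)$ or $J=\infty$.*

Part (iii) is the general lower bound. Once the kernel is fixed, a smooth model that beats the exponent $4J^*/(4J^*+1)$ must have the nearly parametric rate. That alternative does occur. By part (ii), it holds for $m(x)=\sin(5\pi x)$ under a uniform design, which is another of Liu's simulation models.

The dependence of $J^*$ on the kernel cannot be removed, even near the Gaussian kernel.

**Theorem 3.** *Let $N\ge3$ be an integer, let $\mathcal W\subset(0,\infty)$, and let $m(x)=x^2$. There are a Pareto design $f(x)\propto x^{-p}$ and an infinitely differentiable, compactly supported, symmetric, unimodal kernel for which $J=N$. This order is attained with a constant weight $\lambda\in(0,1)$ and a constant ratio $\tau$. The kernel can be taken arbitrarily close to the standard normal density in the uniform norm.*

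In these models $\alpha_1$ and $\beta_1$ are nonzero. Each estimator alone has rate $n^{-4/5}$, while a convex average of the two has rate $n^{-4N/(4N+1)}$.

## 4 Cross-Validation

Let $\hat m_{\theta,-i}$ be (2.1) computed without observation $i$. The jointly cross-validated parameter $\tilde\theta$ minimizes

$$CV(\theta)=n^{-1}\sum_{i=1}^n\big(y_i-\hat m_{\theta,-i}(x_i)\big)^2\,1\{x_i\in\mathcal W\}$$

over $\Theta_n$.

**Theorem 4.** *Under Assumptions 1–3, for every $L$ there is $C$ such that $\Pr(\mathrm{ISE}(\tilde\theta)\le CR_n)\to1$.*

Thus, for large $L$, joint cross-validation attains the rates of Theorem 1 without knowledge of $J$. The leading-term criterion in Liu (2011) cannot describe $\tilde\theta$ when $J\ge2$. Its bias part can then be set to zero, so it has infimum zero and no minimizer.

Liu's two-step method, which selects the bandwidths separately and then the weight, misses these gains. Suppose that $\alpha_1$ and $\beta_1$ are nonzero. Lemma 3, applied with $\lambda=0$ and $\lambda=1$, shows that both bandwidths selected from $[n^{-1/3},(\log n)^{-2}]$ are of exact order $n^{-1/5}$. The same lemma then bounds the error below by $cn^{-4/5}$ for any bounded weight.

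## 5 Examples

For the normal design and Gaussian kernel we can give the order of every regression function. Put $M_a(x)=\int_0^xe^{-av^2/2}dv$. For $a>0$, this is an affine transform of the probit $\Phi(\sqrt a\,x)$.

**Theorem 5.** *Let Assumptions 1–3 hold, let $k$ be the Gaussian kernel, and let $f(x)\propto e^{-x^2/2}$ on $\mathcal W$. If $m$ is affine, then $J=\infty$. If $m=C_0+C_1M_a$ with $C_1\ne0$ and $a\ne0$, the order is as follows.*

| Value of $a$ | $J$ | Best rate |
|---|---|---|
| $0<a\le2$ | 2 | $n^{-8/9}$ |
| $a>2$, or $a<0$ with $a\ne-2$ | 3 | $n^{-12/13}$ |
| $a=-2$ | 6 | $n^{-24/25}$ |

*Every other $m$ has $J=1$. In the first two rows, the infimum of the error under the constraint $h_{lc}=h_{ll}$ is at least $cn^{-8/9}$ with probability tending to one.*

In the second row the optimal series begin with $\lambda_0=1-a^2/4$ and $\tau_0=1-2/a$. In the third row $\tau_0=\sqrt2$ and $\lambda(t)=-t+O(t^2)$. There the local constant estimator has bias of order $h^4$, and a vanishing weight on the local linear estimator reduces it to order $h^{12}$.

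The gain for the probit is not confined to the Gaussian kernel. Moreover, one value of the kernel's kurtosis gives $J\ge3$ for a suitable regression function under every design.

**Theorem 6.** *Let Assumptions 1–2 hold.*

*(i) If $\kappa_4\ge3/2$, $f(x)\propto e^{-x^2/2}$ and $m=M_a$ with $a\ge\sqrt6$, then $J\ge3$.*

*(ii) If $\kappa_4=3/\sqrt5$ and $m'=Cf^{(\sqrt5-3)/2}$, then $J\ge3$ for every $f$.*

*(iii) Suppose that $s,s^3,ss',s''$ are linearly independent and $m$ is not affine. Then $J\ge3$ only in case (ii).*

Part (i) includes the Epanechnikov kernel, for which $\kappa_4=15/7$. In part (ii) one can take $\lambda_0=(3+\sqrt5)/8$ and $\tau_0=1/\sqrt5$, whatever the design.

## 6 Conclusion

With a bounded global weight and comparable bandwidths, averaging two kernel regressions improves the rate only in the smooth models of Theorem 2(i). In those models the improvement can far exceed that of a two-bandwidth jackknife, and joint cross-validation finds it. Each kernel nevertheless allows only finitely many exponents. Our proof of this fact gives no numerical value for $J^*(k)$. For the Gaussian kernel, Theorem 5 shows that $J^*(k)\ge6$ and that 6 is the exact maximum under a normal design. We do not know the maximum over all designs.

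## Appendix

## A Proofs of Theorems

Let $B_\theta=\lambda B_{ll}(t)+(1-\lambda)B_{lc}(\tau t)$ and

$$\rho(\theta)=\int_{\mathcal W}B_\theta^2\,dx+\frac1{nh}.$$

**Proof of Theorem 1.** By Lemma 3, it suffices to bound $\inf_{\Theta_n}\rho$. If $J<\infty$, Lemma 2 gives $\rho\ge ch^{4J}+(nh)^{-1}\ge cn^{-4J/(4J+1)}$.

For the upper bound, truncate series that satisfy (3.2) and take $h=n^{-1/(4j+1)}$. This parameter lies in $\Theta_n$ for large $n$ whenever $L>\max(|\lambda_0|,\tau_0,1/\tau_0)$. It has $\rho=O(n^{-4j/(4j+1)})$. If $J<\infty$, take $j=J$. If $J=\infty$, Lemma 2 supplies one pair of series that works for all $j$, and we also have $\rho\ge1/n$. ∎

**Proof of Theorem 2.** (i) We have $J\ge2$ exactly when

$$\tfrac12\{\lambda_0+(1-\lambda_0)\tau_0\}m''+(1-\lambda_0)\tau_0\,m's=0$$

for some $\lambda_0$ and $\tau_0>0$. If the braces vanish, then $\lambda_0\ne1$, so $m's\equiv0$. Otherwise $m''=asm'$ for a constant $a$, which means $m'=Cf^a$.

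Conversely, if $m's\equiv0$, take any $\tau_0\ne1$ and make the braces vanish. If $m'=Cf^a$, it suffices to solve

$$\lambda_0a+(1-\lambda_0)\tau_0(a+2)=0. \tag{A.1}$$

This is possible for any $\tau_0$ with $\tau_0(a+2)\ne a$.

(ii) On a dense open subset of $\mathcal W$, either $m$ or $f$ is locally constant. By continuity, $\alpha_j=\beta_j=\kappa_{2j}m^{(2j)}/(2j)!$ on $\mathcal W$. Affine $m$ has $J=\infty$. For other $m$, Lemma 2 applies with $d=r=1$ and $P=Q$. If $m''''$ is a multiple of $m''$, so are all higher even derivatives, and $q=\infty$. Otherwise $q=1$, and $\tau_0P_1=Q_1$ forces $\tau_0=1$, which is not admissible. Then $J=2$.

(iii) Suppose that $4\le J<\infty$. By (i) and (ii), $m'=Cf^a$ with $C\ne0$, $a\ne0$ and $s\not\equiv0$.

*Step 1: reduction to finitely many parameters.* Take series that satisfy (3.2) with $j=4$. The coefficient of $t$ gives (A.1), so $\lambda_0\ne1$. The coefficients of $t^2$ and $t^3$ give

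$$\lambda_0\beta_j+(1-\lambda_0)\tau_0^j\alpha_j\in\operatorname{span}\{\alpha_i,\beta_i:i<j\},\qquad j=2,3. \tag{A.2}$$

Divide by $m'$. By Lemma 1, this is a polynomial differential equation for $s$, of order at most $2j-2$ and degree at most $2j-1$. Using (A.1), the coefficient of $s^{(2j-2)}$ is

$$\frac{\kappa_{2j}}{(2j)!}(1-\lambda_0)\tau_0\big\{\tau_0^{j-1}(a+2j)-(a+2)\big\}.$$

It cannot vanish for both $j=2$ and $j=3$. If it did, then $a\ne-2$ because $\tau_0>0$. Eliminating $\tau_0$ would then give $(a+2)(a+6)=(a+4)^2$, which is false.

We use the equation for $j=3$, or differentiate the one for $j=2$ twice. In either case

$$s''''=\Pi(s,s',s'',s''')$$

for a polynomial $\Pi$ of degree at most five. Hence $s$, $\alpha_j/m'$ and $\beta_j/m'$ are analytic on $\mathcal W$.

Choose an interior point $x_0$ with $s(x_0)\ne0$. Let $\omega$ list $a$, the coefficients of $\Pi$, and $s(x_0),\dots,s'''(x_0)$. The length of $\omega$ is the same for all models. Since $\beta_1=am's/2$, every Taylor coefficient at $x_0$ of $\alpha_j/\beta_1$ or $\beta_j/\beta_1$ is the value at $\omega$ of a fixed element of

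$$\mathcal R=\mathbb R\big[\omega,\ (as(x_0))^{-1}\big].$$

These elements depend only on the kernel. By analyticity, a linear combination of the $\alpha_j$ and $\beta_j$ vanishes on $\mathcal W$ exactly when its quotient by $\beta_1$ has zero Taylor series at $x_0$.

*Step 2: bounding the order.* We use the following consequence of Hilbert's basis theorem, in the manner of Bautin (1952). Let $I_1,I_2,\dots$ be subsets of a finitely generated real algebra. The ideals generated by $I_1\cup\dots\cup I_j$ stabilize as $j$ grows. Consequently, over all points of evaluation, the first index $j$ at which $I_j$ fails to vanish is bounded whenever it is finite.

We apply this three times, in the notation of Lemma 2. First let $I_j$ consist of the Taylor coefficients of $\alpha_j/\beta_1$. This bounds $d$. Next fix $d$, and let $I_j$ consist of the nonconstant Taylor coefficients of $\alpha_{d+j}/\beta_1$ and $\beta_{1+j}/\beta_1$. This bounds $q$.

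It remains to bound $\nu$ in case (b) of Lemma 2, for fixed $d$ and $q$. In that case $\alpha_{d+q}$ is not a multiple of $\beta_1$. We may therefore choose $x_0$ so that also $\pi=(\alpha_{d+q}/\beta_1)'(x_0)\ne0$. Take

$$\ell(g)=(g/\beta_1)(x_0),\qquad \ell'(g)=(g/\beta_1)'(x_0).$$

Then $\ell'(P_q)=\pi/r$. The recursion that defines $\tau^*(t)$ divides only by $q\tau_0^{q-1}\pi/r$. Thus the Taylor coefficients at $x_0$ of the coefficient of $t^j$ in $\{P(t\tau^*(t))-Q(t)\}/\beta_1$ are values of fixed elements of

$$\mathcal R\big[\tau_0,\tau_0^{-1},r^{-1},\pi^{-1}\big].$$

Taking these elements as $I_j$ bounds $\nu$. There are finitely many pairs $(d,q)$, so $J=d+\nu$ is bounded. ∎

**Proof of Theorem 3.** Let $f\propto x^{1/\varepsilon}$ with $\varepsilon<0$. Then $m'=Cf^\varepsilon$, $s=1/(\varepsilon x)$ and $s^{(i)}=i!(-\varepsilon)^is^{i+1}$. By Lemma 1 with $a=\varepsilon$,

$$\alpha_j=\tfrac12(\varepsilon+2)\,m's^{2j-1}\tilde\alpha_j,\qquad \beta_j=\tfrac12\varepsilon\,m's^{2j-1}\tilde\beta_j,\qquad \tilde\alpha_1=\tilde\beta_1=1.$$

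Here $\tilde\alpha_j$ and $\tilde\beta_j$ are smooth functions of $(\varepsilon,\kappa_4,\dots,\kappa_{2j})$ near $\varepsilon=0$. For $\tilde\beta_j$ this holds because the polynomial $\beta_j/m'$ vanishes at $a=0$.

At $\varepsilon=0$, the numbers $\tilde\alpha_j$ are the local constant bias coefficients for $m'\equiv1$ and $s\equiv1$. That bias is $h\frac{d}{dh}\log\int e^{hu}k(u)du$. So $\tilde\alpha_j$ equals the cumulant of $k$ of order $2j$, divided by $(2j-1)!$.

Consider the following equations in the unknowns $\kappa_4,\dots,\kappa_{2N}$:

$$\tilde\alpha_j=\eta^{j-1}\tilde\beta_j\quad(2\le j<N),\qquad \tilde\alpha_N=\eta^{N-1}\tilde\beta_N+\vartheta. \tag{A.3}$$

At $(\varepsilon,\eta,\vartheta)=0$, the standard normal moments solve (A.3). The Jacobian there is triangular with diagonal entries $1/(2j-1)!$. Also $\tilde\beta_2=-1$ there, by (B.2). The implicit function theorem gives solutions near the normal moments, with $\tilde\beta_2\ne0$, for all small $\varepsilon<0$, $\eta>0$ and $\vartheta\ne0$.

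To realize these moments, choose smooth even functions $g_0,\dots,g_N$ supported in $1\le|u|\le2$, with $\int u^{2i}g_l(u)du=1\{i=l\}$ for $0\le i,l\le N$. Multiply the normal density by a smooth, even, compactly supported cutoff that is nonincreasing in $|u|$ and equals one on a large interval. Add $\sum_lc_lg_l$ to obtain mass one, variance one and the required higher moments. The $c_l$ can be made arbitrarily small. On $[1,2]$ the normal density is positive and has a strictly negative derivative. The result is therefore a nonnegative unimodal kernel, as close to the normal density as we wish.

Take $\tau=1/\eta$ and let $\lambda$ solve (A.1). Since $-2<\varepsilon<0$, we have $0<\lambda<1$. The coefficient of $t^j$ in the combined bias is

$$\tfrac12\lambda\varepsilon\,m's^{2j-1}\big(\tilde\beta_j-\tau^{j-1}\tilde\alpha_j\big),$$

which vanishes for $j<N$. Hence $J\ge N$.

Suppose that (3.2) held with $j=N+1$. The functions $m's^{2j-1}$ are linearly independent. We would therefore have (A.1), hence $\lambda_0\ne0$, and then $\tilde\beta_j=\tau_0^{j-1}\tilde\alpha_j$ for all $j\le N$. The case $j=2$ forces $\tau_0=1/\eta$. The case $j=N$ then contradicts $\vartheta\ne0$. ∎

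**Proof of Theorem 4.** The term subtracted from $CV$ in Lemma 3 does not depend on $\theta$. On the event of that lemma, $\rho(\tilde\theta)\le C\inf_{\Theta_n}\rho$. The bounds for ISE in the same lemma finish the proof. ∎

**Proof of Theorem 5.** By Theorem 2(i), only $m=M_a$ with $a\ne0$ needs attention. The series (3.1) depend only on derivatives on $\mathcal W$. We may thus compute them from $M_a$ and the normal density on the whole line. The integrals below converge for small $t$.

The density proportional to $k((v-x)/h)f(v)$ is that of a normal variable $X$ with mean $x/(1+t)$ and variance $t/(1+t)$. Put $D=(1+t)(1+(1+a)t)$. A Gaussian integral gives

$$\frac d{dx}\mathrm EM_a(X)=\frac{\mathrm EM_a'(X)}{1+t}=D^{-1/2}e^{-ax^2/(2D)}.$$

By symmetry, $\mathrm EM_a(X)=0$ at $x=0$. The population local constant fit is therefore $M_a(x/\sqrt D)$.

By Stein's identity, the population local slope is $\mathrm EM_a'(X)$. The local linear fit adds this slope times $x-\mathrm EX$. It therefore equals $(1+tx\,d/dx)M_a(x/\sqrt D)$.

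Let $\xi_i=(x\,d/dx)^iM_a$ for $i\ge1$. Then $\xi_i/M_a'$ is a polynomial of degree exactly $2i-1$, so the $\xi_i$ are linearly independent. With $\delta=\delta(t)=-\frac12\log D$, the biases are

$$B_{lc}=\sum_{i\ge1}\frac{\delta^i}{i!}\xi_i,\qquad B_{ll}=\sum_{i\ge1}\frac{\delta^i+it\delta^{i-1}}{i!}\xi_i.$$

If $a\ne-2$, then $\delta=-(1+a/2)t+O(t^2)$ and $d=1$. If $a=-2$, then $\delta=t^2/2+O(t^4)$ and $d=2$. In both cases $\delta+t=-at/2+O(t^2)$.

Apply Lemma 2, taking $\ell$ and $\ell'$ to be the coefficients of $\xi_1$ and $\xi_2$. We obtain

$$P=\xi_1+\frac\delta2\xi_2+\frac{\delta^2}6\xi_3+O(t^{3d}),$$

$$Q=\xi_1+\frac{\delta(\delta+2t)}{2(\delta+t)}\xi_2+\frac{\delta^2(\delta+3t)}{6(\delta+t)}\xi_3+O(t^{3d}).$$

Thus $q=d$, and the equation $\tau_0^qP_q=Q_q$ reads $\tau_0^d=(a-2)/a$. For $0<a\le2$ it has no positive solution, and $J=2$.

For all other $a$ there is a positive solution. It is admissible, since for $d=1$ we have $r\tau_0=1-4/a^2\ne1$. The series $\tau^*$ is determined by

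$$\delta(t\tau^*)=\frac{\delta(\delta+2t)}{\delta+t}.$$

Substitution gives

$$P(t\tau^*)-Q(t)=\frac{\delta^2\{(\delta+2t)^2-(\delta+3t)(\delta+t)\}}{6(\delta+t)^2}\xi_3+O(t^{3d})=\frac{\delta^2t^2}{6(\delta+t)^2}\xi_3+O(t^{3d}).$$

This has order exactly $2d$. Hence $J=3d$, which is 3 or 6.

Finally, let $a\ne-2$ and $\tau=1$. Since $(a-2)/a\ne1$, the last assertion of Lemma 2 gives $\|B_\theta\|\ge ct^2$. Lemma 3 turns this into the bound $cn^{-8/9}$. ∎

**Proof of Theorem 6.** First let $m'=Cf^a$ with $C\ne0$, $a\ne0$ and $s\not\equiv0$. Equation (A.1) is solvable exactly when $\tau_0(a+2)\ne a$. In that case $\beta_1-\tau_0\alpha_1$ is a nonzero multiple of $m's$. The linear term of $\lambda(t)$ can then remove any multiple of $m's$ from the coefficient of $t^2$ in (3.2). By (A.2) and Lemma 1, $J\ge3$ if and only if some $\tau_0>0$ satisfies

$$\tau_0(a+2)\ne a,\qquad \tau_0\Gamma_{lc}-(a+2)\Gamma_{ll}\in\operatorname{span}\{s\}. \tag{A.4}$$

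(i) Here $s''=0$, $ss'=-s$ and $z=6/\kappa_4\in(0,4]$. The second condition in (A.4) holds with

$$\tau_0=\frac{a^2-6+z}{a^2+2a+2-z}>0.$$

The first condition could fail only if $(z-4)a=6-z$, which is impossible.

(ii) and (iii) Constant $f$ or $C=0$ makes $m$ affine in (ii), so those cases are immediate. The polynomial $\tau_0\Gamma_{lc}-(a+2)\Gamma_{ll}$ has three coefficients. Setting them to zero in turn gives

$$\tau_0=\frac{a+2}{a+4},\qquad z=4a+6,\qquad a^2+3a+1=0.$$

Since $z>0$, the only solution is $a=(\sqrt5-3)/2$, $z=2\sqrt5$ and $\tau_0=1/\sqrt5$. It satisfies (A.4) for every $s$, which proves (ii).

Under the independence condition in (iii), all three coefficients must vanish for (A.4) to hold. By Theorem 2, the only other way to have $J\ge3$ is $m'f'\equiv0$ with $m''''$ a multiple of $m''$. Then $m$ is analytic and not affine, so $f'\equiv0$. This contradicts independence. ∎

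## B Lemmas

**Lemma 1.** *Under Assumptions 1–2, the expansions (3.1) hold to every order, uniformly on $\mathcal W$. If $m$ is affine, all $\beta_j$ vanish.*

*Suppose that $m'=Cf^a$ with $C\ne0$. Then $\alpha_j/m'$ and $\beta_j/m'$ are fixed polynomials in $a$, $\kappa_4,\dots,\kappa_{2j}$ and $s,\dots,s^{(2j-2)}$. Every monomial has weight $2j-1$, where $s^{(i)}$ has weight $i+1$ and the other variables have weight zero. The coefficients of $s^{(2j-2)}$ are $\kappa_{2j}(a+2j)/(2j)!$ and $\kappa_{2j}a/(2j)!$, respectively. Moreover, $\alpha_2=\kappa_4m'\Gamma_{lc}/24$ and $\beta_2=\kappa_4am'\Gamma_{ll}/24$, where, with $z=6/\kappa_4$,*

$$\Gamma_{lc}=(a+4)s''+\{3a^2+10a+12-z(a+2)\}ss'+(a+2)(a^2+2a+2-z)s^3, \tag{B.1}$$

$$\Gamma_{ll}=s''+(3a+6-z)ss'+(a^2-6+z)s^3. \tag{B.2}$$

**Proof.** Expand the integrands of $S_r$ and $T_r$ in powers of $hu$. The tails of $k$ make the contribution from outside a neighborhood of $\mathcal W$ smaller than every power of $h$. Symmetry makes both biases even in $h$.

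Subtracting the tangent line of $m$ at $x$ leaves $B_{ll}$ unchanged. After this subtraction,

$$B_{ll}=\frac{T_0-S_1T_1/S_2}{S_0-S_1^2/S_2},\qquad T_0=O(h^2),\quad T_1=O(h^3),\quad S_1=O(h).$$

Each power of $h$ carries one derivative, and no moment beyond $\kappa_{2j}$ enters at order $h^{2j}$. Write $f_2=f''/f=s'+s^2$ and $f_3=f'''/f=s''+3ss'+s^3$. Collecting terms gives

$$\alpha_2=\frac{\kappa_4}{24}(m''''+4m'''s+6m''f_2+4m'f_3)-\frac{\alpha_1f_2}2,$$

$$\beta_2=\frac{\kappa_4}{24}m''''+\frac{\kappa_4-1}4m''(s'-s^2).$$

Repeated substitution of $m''=asm'$ gives the polynomial structure and (B.1)–(B.2).

The only monomial of degree one in $s$ and its derivatives is $s^{(2j-2)}$, so its coefficient is found by linearization. Put $I(v)=\int_0^vs(x+w)dw$. To first order in $s$,

$$\frac{f(x+v)}{f(x)}=1+I(v),\qquad \frac{m(x+v)-m(x)}{m'(x)}=v+a\int_0^vI.$$

The linear parts of $B_{lc}/m'$ and $B_{ll}/m'$ are the kernel averages, over $v=hu$, of $vI(v)+a\int_0^vI$ and $a\int_0^vI$. Their coefficients of $h^{2j}$ are as stated. ∎

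We now compute $J$. If $m$ is affine or the series $B_{lc}$ is zero, then $\lambda\equiv1$ or $\lambda\equiv0$ makes (3.2) vanish identically, and $J=\infty$. In all other cases $\beta_1\ne0$, and $B_{lc}$ has a first nonzero coefficient $\alpha_d$. If $\alpha_d$ is not a multiple of $\beta_1$, put $\nu=0$.

Suppose instead that $\alpha_d=r\beta_1$. Choose a linear functional $\ell$ with $\ell(\beta_1)\ne0$, and define

$$\varphi=\ell B_{lc},\qquad \psi=\ell B_{ll},\qquad P=B_{lc}/\varphi=\sum_{i\ge0}P_it^i,\qquad Q=B_{ll}/\psi=\sum_{i\ge0}Q_it^i.$$

Then $P_0=Q_0$. Let $q\le\infty$ be the least $i\ge1$ with $(P_i,Q_i)\ne(0,0)$. Equivalently, $q$ is the least $i$ for which $\alpha_{d+i}$ or $\beta_{1+i}$ is not a multiple of $\beta_1$. Call $\tau_0>0$ *admissible* unless $d=1$ and $r\tau_0=1$. There are two cases.

(a) If $q=\infty$, or no admissible $\tau_0$ satisfies $\tau_0^qP_q=Q_q$, put $\nu=q$.

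(b) Otherwise $\tau_0$ is unique and $P_q\ne0$. Choose a linear functional $\ell'$ with $\ell'(P_q)\ne0$. There is a unique series $\tau^*(t)=\tau_0+\tau_1t+\cdots$ with $\ell'\{P(t\tau^*)-Q(t)\}=0$. Indeed, the coefficient of $t^{q+i}$ is $q\tau_0^{q-1}\ell'(P_q)\tau_i$ plus terms that involve only $\tau_0,\dots,\tau_{i-1}$. Let $\nu\in(q,\infty]$ be the order of vanishing of $P(t\tau^*)-Q(t)$.

**Lemma 2.** *Under Assumptions 1–2, $J=d+\nu$. If $J=\infty$, one pair of series makes the left side of (3.2) identically zero. If $J<\infty$, then*

$$\|B_\theta\|_{L^2(\mathcal W)}\ge ct^J$$

*for all small $t$, uniformly in $|\lambda|\le L$ and $L^{-1}\le\tau\le L$. Finally, suppose that $q<\infty$ and $\|B_\theta\|=o(t^{d+q})$ along a sequence of such parameters with $t\to0$ and $\tau\to\bar\tau$. Then $\bar\tau^qP_q=Q_q$.*

**Proof.** If $\nu=0$, the choice $\lambda\equiv0$ gives $J\ge d$. Linear independence of $\alpha_d$ and $\beta_1$ gives $\|B_\theta\|\ge c(|\lambda|t+|1-\lambda|t^d)\ge ct^d$ for small $t$. Hence $J=d$.

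In the remaining cases, put $\zeta=\lambda\psi(t)+(1-\lambda)\varphi(\tau t)$. Then

$$B_\theta=\zeta Q(t)+(1-\lambda)\varphi(\tau t)\{P(\tau t)-Q(t)\}. \tag{B.3}$$

Take $\tau(t)$ to be an admissible constant in case (a), and $\tau^*(t)$ in case (b). Admissibility says that $\varphi(t\tau)-\psi(t)$ has order exactly one. Therefore

$$\lambda(t)=\frac{\varphi(t\tau)}{\varphi(t\tau)-\psi(t)}$$

is a power series, and it makes $\zeta=0$. By (B.3), $J\ge d+\nu$, and the combined series vanishes identically if $\nu=\infty$.

For the lower bound, replace both biases by Taylor polynomials of sufficiently high degree. This changes $B_\theta$ negligibly and preserves $d$, $q$, $\tau_0$ and any finite $\nu$. All quantities are now analytic in $t$ and take values in a finite-dimensional space, on which $\ell$ and $\ell'$ are continuous.

Suppose that $B_\theta=o(t^{d+j})$ along a sequence with $t\to0$, for some finite $j\ge q$. Pass to a subsequence on which $\lambda\to\bar\lambda$ and $\tau\to\bar\tau$. Applying $\ell$ to (B.3) gives $\zeta=o(t^{d+j})$. In particular,

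$$\bar\lambda+(1-\bar\lambda)r\bar\tau\,1\{d=1\}=0.$$

Thus $\bar\lambda\ne1$ and $\bar\tau$ is admissible. Now (B.3) gives

$$P(\tau t)-Q(t)=o(t^j). \tag{B.4}$$

It follows that $\bar\tau^qP_q=Q_q$, which is the last assertion of the lemma.

Let $\nu<\infty$ and take $j=\nu$. In case (a) we already have a contradiction. In case (b), $\bar\tau=\tau_0$. Apply $\ell'$ to (B.4), and use the definition of $\tau^*$ and the mean value theorem, to get

$$\{q\tau_0^{q-1}\ell'(P_q)+o(1)\}\,t^q(\tau-\tau^*)=o(t^\nu).$$

Hence $P(\tau t)-P(\tau^*t)=O(t^q|\tau-\tau^*|)=o(t^\nu)$. With (B.4), this gives $P(\tau^*t)-Q(t)=o(t^\nu)$, contrary to the definition of $\nu$.

We conclude that $\|B_\theta\|\ge ct^{d+\nu}$. Applied to truncations of any pair of series in (3.2), this bound also gives $J\le d+\nu$. ∎

The last lemma follows the approach of Härdle and Marron (1985). We give the proof because the bias here can be much smaller than that of either component.

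**Lemma 3.** *Under Assumptions 1–3, there are $c,C>0$ such that, with probability tending to one, both*

$$\mathrm{ISE}(\theta)\qquad\text{and}\qquad CV(\theta)-n^{-1}\sum_ie_i^2\,1\{x_i\in\mathcal W\}$$

*lie between $c\rho(\theta)$ and $C\rho(\theta)$ for all $\theta\in\Theta_n$.*

**Proof.** *Step 1: the design.* Let $\hat S_r$ and $\hat T_r$ be the sample averages whose means are $S_r$ and $T_r$. The summands of $\hat S_r$ are bounded by $C/h$ and have variance at most $C/h$. Since $|m(v)-m(x)|\le C|v-x|$ for $x\in\mathcal W$, the summands of $\hat T_r$ are bounded by $C$ and have variance at most $Ch$. All summands are Lipschitz in $(x,h)$, with a constant polynomial in $n$.

Put $\epsilon_n=(\log n/(nh))^{1/2}$. Bernstein's inequality on a grid of polynomial size gives, with probability tending to one,

$$|\hat S_r-S_r|\le C\epsilon_n,\qquad |\hat T_r-T_r|\le Ch\epsilon_n,$$

uniformly over $x\in\mathcal W$ and both bandwidths. Leaving out observation $i$ at $x=x_i$ changes only $\hat S_0$, and by $O(1/(nh))$. The following bounds thus hold for the leave-one-out fits as well.

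Write $\hat m_\theta(x)=\sum_jw_j(x)y_j$, and let $\bar B(x)=\sum_jw_j(x)m(x_j)-m(x)$. We have $S_0=f+O(h)$, $S_2=f+O(h)$, $S_1=O(h)$ and $T_r=O(h)$. The denominators are therefore bounded away from zero, and

$$\sum_jw_j=1,\qquad |w_j(x)|\le\frac C{nh}e^{-c(x_j-x)^2/h^2},\qquad \sup_{\mathcal W}|\bar B-B_\theta|^2\le Ch^2\epsilon_n^2=o\Big(\frac1{nh}\Big). \tag{B.5}$$

The empirical distribution function is within $O_p(n^{-1/2})$ of its mean. So, with probability tending to one, every interval of length $h\ge n^{-1/3}$ contains at most $Cnh$ design points, and $\mathcal W$ contains at least $cn$. It follows from (B.5) that

$$\sum_j|w_j|\le C,\qquad \sum_jw_j^2\le\frac C{nh},\qquad \sum_j|w_j|^{1/2}\le C(nh)^{1/2}.$$

Hölder's inequality gives $1\le(\sum_jw_j^2)^{1/3}(\sum_j|w_j|^{1/2})^{2/3}$. Hence also $\sum_jw_j^2\ge c/(nh)$.

Let $\|\cdot\|$ be the $L^2$ norm for either Lebesgue measure on $\mathcal W$ or the measure with mass $1/n$ at each $x_i\in\mathcal W$. In the second case, use the leave-one-out weights. For either measure, the integral of $|w_j|$ is at most $C/n$. The operator $He=\sum_jw_je_j$ therefore satisfies

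$$\|H\|_{HS}^2\asymp\frac1{nh},\qquad \|H\|_{op}^2\le\frac Cn, \tag{B.6}$$

where the second bound is Schur's test.

Since $B_\theta$ is bounded, Bernstein's inequality on a polynomial grid of $\theta$ also shows that its squared empirical norm differs from $\int_{\mathcal W}B_\theta^2f$ by at most $\frac12\int_{\mathcal W}B_\theta^2f+C\log n/n$. Now $\log n/n=o(1/(nh))$. For both norms, then,

$$\|\bar B\|^2+\frac1{nh}\asymp\rho(\theta). \tag{B.7}$$

*Step 2: the errors.* Condition on the design. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent, centered, uniformly sub-Gaussian $e_i$ and any matrix $A$, it states that

$$\Pr\Big(|e'Ae-\mathrm Ee'Ae|>C\big(\|A\|_{HS}\sqrt v+\|A\|_{op}v\big)\Big)\le2e^{-v}.$$

The two quantities in the lemma are

$$\|\bar B+He\|^2\qquad\text{and}\qquad \|\bar B+He\|^2-2\langle e,\bar B\rangle-2\langle e,He\rangle,$$

in the Lebesgue and empirical norms respectively.

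The form $\|He\|^2$ has mean of exact order $1/(nh)$. The form $\langle e,He\rangle$ has mean zero, because the leave-one-out matrix has zero diagonal. By (B.6), both forms have operator norm $O(1/n)$ and squared Hilbert–Schmidt norm $O(1/(n^2h))$. Take $v$ to be a large multiple of $\log n$. Their deviations, uniformly on a polynomial grid of $\theta$, are then

$$O\Big(\frac{\sqrt{h\log n}+h\log n}{nh}\Big)=o\Big(\frac1{nh}\Big).$$

The linear terms $\langle\bar B,He\rangle$ and $\langle e,\bar B\rangle$ are sub-Gaussian with variance factor at most $C\|\bar B\|^2/n$. On the grid they are therefore $O(\|\bar B\|\sqrt{\log n/n})=o(\rho)$.

Finally, on the event $\max_i|e_i|\le n$, every quantity above is Lipschitz in $\theta$ with a constant polynomial in $n$. A sufficiently fine polynomial grid thus extends the bounds to all of $\Theta_n$, with error $o(1/n)$. Together with (B.7), this proves the lemma. ∎
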